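# Estimating the maximal information coefficient: a short proof of consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal information coefficient (MIC) scores a relationship by searching over all grids with at most $B(n)$ cells, where $n$ is the sample size. Such a search can overfit. The main theorem of Reshef, Reshef, Finucane, Sabeti and Mitzenmacher says that it does not when $B(n)\to\infty$ and $B(n)=O(n^{1-\varepsilon})$: MIC and a large class of related statistics then converge to their population values. Lazarsfeld and Johnson found an error in the proof and repaired it for $B(n)=O(n^\alpha)$ with $\alpha<1/2$.

In this paper we prove the full theorem from two short lemmas, using only Hoeffding's inequality and the basic properties of mutual information. The proof applies to every distribution, gives almost sure convergence, and works whenever $B(n)\to\infty$ and $B(n)=o(n)$. We also show that neither condition can be weakened.

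## 1 Introduction

One way to explore a data set with many variables is to score every pair of them and inspect the pairs that score highest. The maximal information coefficient [1] was designed for this purpose. It lays grids over a scatter plot and reports the largest normalized mutual information that any of them achieves. Because the grid is fitted to the data, one needs to know that a high score reflects the underlying distribution and not the freedom of the search.

Reshef et al. [2, Theorem 1] address this question. They define a population quantity $\mathrm{MIC}_*$ and state that MIC converges to it when the number of cells $B(n)$ tends to infinity and is $O(n^{1-\varepsilon})$. Their argument controls the relative error in each cell of a fine "master grid" and passes these errors through a Taylor expansion of entropy. It uses four lemmas, a continuity proposition, and five further lemmas about entropy.

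Lazarsfeld and Johnson [3] observed that a Chernoff bound in this argument drops a dependence on the cell probabilities. Their repair keeps the master grid and the continuity proposition, and gives separate estimates for heavy cells, light cells, and cells crossed by grid lines. It covers $B(n)=O(n^\alpha)$ for $\alpha<1/2$, which excludes the customary choice $\alpha=0.6$, and they leave the full claim open. The same restriction appears in the later work [4]. We know of no earlier complete proof for the full range.

We prove three results.

1. The theorem of [2] holds as stated. In fact it holds almost surely, and with $O(n^{1-\varepsilon})$ relaxed to $o(n)$.
2. The condition $B(n)=o(n)$ is necessary, even for independent variables.
3. For continuous marginals, the efficiently computable estimator $\mathrm{MIC}_e$ of [2] is consistent in the same range.

The simplification is that we never estimate the probability of an individual cell. We prove one inequality, in one direction, for *unions* of cells. This removes the relative errors, the Taylor expansion, the distinction between heavy and light cells, and the separate estimate of the sample mass near grid lines.

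The ingredients all have precedents. The master grid is from [2], and using statistical distance to measure the sampling error is from [3]. A union bound over all sets of cells is the classical proof of the Bretagnolle–Huber–Carol inequality, and enclosing a set in a slightly larger one from a finite list is the bracketing method (see [5] for both). Lugosi and Nobel [6] obtained uniform bounds for general families of partitions by Vapnik–Chervonenkis theory, and Silva and Narayanan [7] applied such bounds to mutual information. Our continuity lemma is an explicit form of the proposition in [2, Appendix B]. Its proof follows the coupling method for entropy bounds [8, 9, 10]. We rely on none of these results, and prove both lemmas in full.

## 2 Preliminaries

A *$k$-by-$\ell$ grid* $G$ consists of a partition of the $y$-axis into $k$ intervals (rows) and of the $x$-axis into $\ell$ intervals (columns). Intervals may be empty, and the convention for endpoints will not matter. We write $G(k,\ell)$ for the set of these grids, always with $k,\ell\ge2$.

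For a random point $Z$ in the plane, $Z|_G$ is the pair formed by its column and its row, and $I(Z|_G)$ is the mutual information between the two. Logarithms are to base 2, so $\log\min\{k,\ell\}\ge 1$. With $H_b$ the binary entropy function, we set
$$\eta(\delta)=\delta+2H_b(\delta).$$
This function increases on $[0,1/2]$ and tends to $0$ as $\delta\to0$.

Throughout, $(X,Y)$ is a pair of real random variables with law $\mu$, and $D_n$ consists of the first $n$ terms of an i.i.d. sequence with this law. Its empirical distribution is $\mu_n$. As in [2], we also let $D_n$ stand for a random point with law $\mu_n$. Hoeffding's inequality [11] states that for every fixed Borel set $S$ and every $s>0$,
$$\mathbf P\big(\mu_n(S)>\mu(S)+s\big)\le e^{-2ns^2}.$$

The *statistical distance* between random variables on the same finite set is
$$\Delta(Z,Z')=\max_S\big(\mathbf P(Z\in S)-\mathbf P(Z'\in S)\big).$$
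No absolute value is needed, since replacing $S$ by its complement reverses the sign.

Finally, $m^\infty$ is the space of bounded matrices $(A_{k,\ell})_{k,\ell\ge2}$ with the supremum norm $\|\cdot\|$. The map $r_i$ keeps the entries with $k\ell\le i$ and sets the others to zero.

## 3 The population value of MIC

In this section we recall the definitions, state the consistency theorem, and show that its conditions on $B(n)$ are the right ones.

### 3.1 Defining MIC and MIC$_*$

**Definition 3.1** ([2]). The *population characteristic matrix* of $(X,Y)$ has entries
$$M(X,Y)_{k,\ell}=\sup_{G\in G(k,\ell)}\frac{I((X,Y)|_G)}{\log\min\{k,\ell\}}\in[0,1].$$
The supremum of these entries is $\mathrm{MIC}_*(X,Y)$.

**Definition 3.2** ([1]). The *sample characteristic matrix* $\widehat M(D_n)$ is given by the same formula with $D_n$ in place of $(X,Y)$. For $B:\mathbb Z^+\to\mathbb Z^+$,
$$\mathrm{MIC}_B(D_n)=\max_{k\ell\le B(n)}\widehat M(D_n)_{k,\ell}.$$

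The matrix $\widehat M(D_n)$ depends only on the order relations among the sample's coordinates, so it is measurable.

### 3.2 MIC$_*$ is the large-sample limit of MIC

The following statement contains Theorem 1 of [2], which asserts convergence in probability when $B(n)\to\infty$ and $B(n)=O(n^{1-\varepsilon})$.

**Theorem 1.** *Suppose that $f:m^\infty\to\mathbb R$ is uniformly continuous and that $f\circ r_i\to f$ pointwise. If $B(n)\to\infty$ and $B(n)=o(n)$, then for every $(X,Y)$,*
$$(f\circ r_{B(n)})\big(\widehat M(D_n)\big)\longrightarrow f(M(X,Y))$$
*almost surely, and hence in probability.*

The function $f(A)=\|A\|$ satisfies both hypotheses, which gives the consistency of MIC.

**Corollary.** *If $B(n)\to\infty$ and $B(n)=o(n)$, then $\mathrm{MIC}_B(D_n)\to\mathrm{MIC}_*(X,Y)$ almost surely.*

The proof of Theorem 1 is in Appendix A. Here we describe the two obstacles and how it meets them.

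First, there are infinitely many grids, each with many cells. Allowing an error of about $n^{-1/2}$ in each of $B$ cells gives a total of about $B/\sqrt n$, which is where the exponent $1/2$ in [3] comes from. But the statistical distance is the excess sample mass of a single set, namely a union of cells. After a slight enlargement, that set belongs to a fixed list of $e^{O(B)}$ sets. Each set on the list has a noticeable excess with probability only $e^{-\Omega(n)}$, so $B=o(n)$ suffices.

Second, mutual information becomes more sensitive to perturbation as the grid grows. However, two distributions at distance $\delta$ can be made to agree except on an event of probability $\delta$. Revealing whether this event occurred changes each mutual information by at most $H_b(\delta)$. The event itself contributes at most $\delta\log\min\{k,\ell\}$, and the normalization cancels the logarithm.

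### 3.3 Choosing $B(n)$

Theorem 1 needs $B(n)\to\infty$. Indeed, suppose that $B(n)<k^2$ for some $k\ge2$ and infinitely many $n$. Take $f(A)=A_{k,k}$ and let $X=Y$ be uniform on $[0,1]$. The statistic is $0$ for those $n$, while its population value is $1$.

The other condition is needed as well.

**Proposition 1.** *Let $X$ and $Y$ be independent and uniform on $[0,1]$, so that $\mathrm{MIC}_*(X,Y)=0$. If $0<c\le1$ and $B(n)\ge2cn$ for infinitely many $n$, then almost surely $\mathrm{MIC}_B(D_n)\ge c-o(1)$ along those $n$.*

*Proof.* Almost surely the sample has no tied coordinates. Let $\ell=\lfloor cn\rfloor$, and form a $2$-by-$\ell$ grid as follows. Put the lowest $\lfloor n/2\rfloor$ points in one row and the others in the second. Give each of the $\ell-1$ leftmost points its own column, and put the others in the last column.

The row has entropy $1-o(1)$. It is determined by the column except in the last column, so its conditional entropy is at most $1-(\ell-1)/n$. The mutual information is therefore at least $c-o(1)$, and the normalization is $\log 2=1$. ∎

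## 4 Estimating MIC$_*$ with MIC$_e$

The statistic $\mathrm{MIC}_{e,B}$ of [2] is defined like $\mathrm{MIC}_B$, but it uses only grids in which the axis with more parts is equipartitioned (a fixed axis when $k=\ell$). For a sample without ties, an equipartition into $L$ parts has at most $\lceil n/L\rceil$ points in each part. This is the only property we use. Consistency follows by rounding grid lines, much as in [2, Appendix E].

**Theorem 2.** *If $X$ and $Y$ have continuous distribution functions, $B(n)\to\infty$ and $B(n)=o(n)$, then $\mathrm{MIC}_{e,B}(D_n)\to\mathrm{MIC}_*(X,Y)$ almost surely.*

*Proof.* Since $\mathrm{MIC}_{e,B}\le\mathrm{MIC}_B$, the corollary above gives the upper bound.

For the lower bound, fix $G\in G(k,\ell)$, where by symmetry $k\le\ell$, and fix an integer $L\ge4\ell$. Take $n\ge L$ so large that $B(n)\ge kL$, and let $Q$ be the equipartition of the sample into $L$ columns. Move each vertical line of $G$ left to the nearest boundary of $Q$, possibly $-\infty$, and call the result $G'$. At most $\ell\lceil n/L\rceil\le2\ell n/L$ sample points change cell, so $\Delta(D_n|_G,D_n|_{G'})\le 2\ell/L$.

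The grid with the rows of $G$ and the columns of $Q$ is among those searched by $\mathrm{MIC}_{e,B}$, and it refines $G'$. Refinement cannot decrease mutual information, so Lemma B.1 gives
$$\mathrm{MIC}_{e,B}(D_n)\ge\frac{I(D_n|_{G'})}{\log k}\ge\frac{I(D_n|_G)}{\log k}-\eta(2\ell/L).$$
By the strong law of large numbers, $I(D_n|_G)\to I((X,Y)|_G)$ almost surely. Let $n\to\infty$, then let $L\to\infty$, and finally let $G$ run through a sequence of grids approaching the supremum that defines $\mathrm{MIC}_*$. ∎

## 5 Conclusion

The consistency of MIC rests on two facts.

- A sample of size $n$ approximates its distribution in statistical distance on all grids with $o(n)$ cells at once.
- Normalized mutual information has a modulus of continuity that does not depend on the grid.

Together they prove the main theorem of [2] and answer the question left open in [3].

Some questions remain. For $B(n)=O(n^{1-\varepsilon})$, inequality (2) below gives an error of $O(n^{-\varepsilon/4}\log n)$ in the retained entries of the characteristic matrix, and we do not claim that this rate is optimal. We have also not treated general functions of the equicharacteristic matrix, or the clumped version of $\mathrm{MIC}_e$, both studied in [2].

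## Appendix A. Proof of Theorem 1

We first show that the sample is close to the population on every grid at once. The theorem then follows from this and the information-theoretic lemma in Appendix B.

**Lemma A.1.** *Let $t$, $B$ and $n$ be positive integers with $n\ge4t^4B$. With probability at least $1-e^{-n/t^2}$, every grid $G$ with at most $B$ cells satisfies*
$$\Delta\big(D_n|_G,(X,Y)|_G\big)\le 3/t.$$

*Proof.* *Choosing a finite list of sets.* For a distribution function $F$ on $\mathbb R$, consider the quantiles $\min\{x:F(x)\ge j/m\}$ for $1\le j<m$. These points and the open intervals of their complement partition $\mathbb R$ into at most $2m$ pieces. Each piece is a single point or has probability at most $1/m$.

For each $(k,\ell)$ with $k\ell\le B$, apply this to $X$ with $m=t\ell$ and to $Y$ with $m=tk$. This gives a non-random grid $\Gamma_{k,\ell}$ with at most $4t^2B$ cells. List every set that is a union of cells of one of these grids. The length of the list is at most
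$$B^2\,2^{4t^2B}\le e^{B}e^{3t^2B}\le e^{n/t^2}.$$
By Hoeffding's inequality and a union bound, with probability at least $1-e^{n/t^2}e^{-2n/t^2}=1-e^{-n/t^2}$ we have
$$\mu_n(T)\le\mu(T)+1/t\qquad\text{for every listed set }T.\tag{1}$$

*Passing to an arbitrary grid.* Assume (1). Let $G\in G(k,\ell)$ with $k\ell\le B$, and let $S$ be any union of cells of $G$. Let $T\supseteq S$ be the union of the cells of $\Gamma_{k,\ell}$ that meet $S$.

Call a column of $\Gamma_{k,\ell}$ *cut* if it meets more than one column of $G$, and likewise for rows. Each boundary between columns of $G$ cuts at most one column of $\Gamma_{k,\ell}$. A cut column is not a single point, so it has probability at most $1/(t\ell)$. The cut columns thus have total probability at most $1/t$, and the same holds for the cut rows.

A cell of $\Gamma_{k,\ell}$ whose row and column are both uncut lies inside one cell of $G$. Hence $T\setminus S$ is covered by the cut rows and columns, and
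$$\mu_n(S)\le\mu_n(T)\le\mu(T)+1/t\le\mu(S)+3/t.$$
Maximizing over $S$ proves the lemma. ∎

**Proof of Theorem 1.** Write $M=M(X,Y)$, $\widehat M=\widehat M(D_n)$ and $B=B(n)$. Fix an integer $t\ge6$. Since $B=o(n)$, we have $n\ge4t^4B$ for all large $n$. For such $n$, Lemmas A.1 and B.1 show that with probability at least $1-e^{-n/t^2}$,
$$\big\|r_B(\widehat M)-r_B(M)\big\|\le\max_{k\ell\le B}\ \sup_{G\in G(k,\ell)}\frac{\big|I(D_n|_G)-I((X,Y)|_G)\big|}{\log\min\{k,\ell\}}\le\eta(3/t).\tag{2}$$
The failure probabilities are summable in $n$, so almost surely (2) holds for all large $n$. As $t$ is an arbitrary integer at least $6$, it follows that $\|r_B(\widehat M)-r_B(M)\|\to0$ almost surely. Now
$$\big|f(r_B(\widehat M))-f(M)\big|\le\big|f(r_B(\widehat M))-f(r_B(M))\big|+\big|f(r_B(M))-f(M)\big|.$$
The first term tends to $0$ almost surely because $f$ is uniformly continuous. The second tends to $0$ because $B\to\infty$ and $f\circ r_i\to f$ pointwise. ∎

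## Appendix B. An information-theoretic lemma

**Lemma B.1.** *Let $(U,V)$ and $(U',V')$ take values in $\{1,\dots,\ell\}\times\{1,\dots,k\}$, where $k,\ell\ge2$, and let $\delta$ be their statistical distance. Then*
$$|I(U;V)-I(U';V')|\le\delta\log\min\{k,\ell\}+2H_b(\delta)\le\eta(\delta)\log\min\{k,\ell\}.$$

*Proof.* Every distribution on this set has mutual information in $[0,\log\min\{k,\ell\}]$. This settles the case $\delta=1$, and the case $\delta=0$ is trivial.

Otherwise let $p$ and $p'$ be the two mass functions, so that $\min\{p,p'\}$ has total mass $1-\delta$. Couple the pairs using a bit $E$ with $\mathbf P(E=1)=\delta$. If $E=0$, give both pairs the same value, drawn from $\min\{p,p'\}/(1-\delta)$. If $E=1$, draw them from $(p-p')_+/\delta$ and $(p'-p)_+/\delta$ respectively.

Expanding $I(U;V,E)$ by the chain rule in both orders gives
$$I(U;V)-I(U;V\mid E)=I(U;E)-I(U;E\mid V).$$
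Both terms on the right lie between $0$ and $H(E)=H_b(\delta)$. So conditioning on $E$ changes $I(U;V)$ by at most $H_b(\delta)$, and the same holds for $I(U';V')$. Since the pairs agree when $E=0$,
$$\big|I(U;V\mid E)-I(U';V'\mid E)\big|=\delta\,\big|I(U;V\mid E=1)-I(U';V'\mid E=1)\big|\le\delta\log\min\{k,\ell\}.$$
The triangle inequality gives the first bound. The second holds because $\log\min\{k,\ell\}\ge1$. ∎
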